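# Multiscale Rates: Order-Optimal Adaptivity and Precision in Linear DeFi Lending Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lending pool in decentralized finance (DeFi) must find the interest rate that balances demand and supply, and find it again whenever the market moves. AgileRate uses recursive least squares for this task. To reach steady-state error $\beta$, its guarantee allows on the order of $1/\beta^2$ blocks for recovery from a change. We determine the best possible trade-off in the linear, uncapped observation model in which that guarantee is proved. Given the level $\nu$ of the symmetric sub-Gaussian noise and positive bounds on both slopes, our controller with memory $M$ has expected rate error
$$O\Big(\nu\sqrt{\log(e+M/n)/n}+\nu/\sqrt M\Big)$$
at every block that comes $n\ge12$ blocks after the last change. Recovery to a fixed tolerance therefore takes $O(\log(1/\beta))$ blocks. For Gaussian noise we prove a lower bound that matches at every such $n$, up to a factor depending only on the ratio of the slope bounds. The controller needs no exploration, and bounded order manipulation adds only a proportional error. For capped pools with small bounded disturbances, a variant keeps utilization near its target once the pool has spent eleven consecutive blocks in the linear regime.

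## 1 Introduction

**Interest rates in DeFi lending.** A pool such as Aave or Compound quotes one rate to all borrowers. It tries to keep utilization, the borrowed fraction of deposits, at a target. The right rate depends on demand and supply curves that the contract cannot see and that change without notice.

**Current approaches.** Bastankhah, Nadkarni, Wang and Viswanath [1] show that a static rate curve can remain biased after such a change. Their controller, AgileRate, estimates both curves by recursive least squares (RLS) with a forgetting factor $\rho$, and randomizes the rate to keep the data informative. Their main theorem bounds the error $n$ blocks after a change by a transient $\rho^n$ plus a persistent term. Shrinking the persistent term requires $\rho$ close to one, which prolongs the transient.

**Challenges in tracking the market.** For a directly observed signal, the classical remedy is to compare averages over windows of many lengths [6, 7]. A lending pool adds two difficulties. First, the controller chooses its own regressors, and a nearly constant rate says little about slopes. Second, lenders respond to the rate multiplied by the current utilization. The observed imbalance is therefore a biased signal of the rate error, and utilization may oscillate even at the correct rate.

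**Adaptivity versus precision.** We ask how small the error can be at each time after a change, given the steady-state error. Up to constant factors, a single controller is best at all times from the twelfth block on. Appendix B discusses earlier work and the techniques we borrow.

### 1.1 Our Contributions

**A faster interest rate controller** (Section 3.1). For linear observations with known noise level and slope bounds, Theorem 1 replaces the transient $\rho^n$ by $\nu\sqrt{\log(e+M/n)/n}$, where $M$ plays the role of $1/(1-\rho)$. It requires no persistent excitation, minimum jump size or convergence of utilization. The slope bounds are an input that RLS does not use.

**A matching lower bound** (Section 3.1). Under independent Gaussian noise, Theorem 2 shows that the whole error curve, including its logarithm, is optimal up to a factor depending on the ratio of the slope bounds.

**Utilization in capped pools** (Section 3.2). Theorem 3 gives a local stability guarantee under small bounded disturbances. It also shows that, for the supply curves of [1], staying near equilibrium forces rate fluctuations of the order of the noise.

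**Bounds on manipulation and drift** (Section 4). In the setting of Theorem 1, adaptive order distortions of size at most $H$ add $O(H)$ to the error.

## 2 Problem formulation

### 2.1 Market and pool mechanics

**Demand and supply.** Time is divided into slots $t=0,1,\dots$, one per block. In slot $t$ the controller sees the utilization $U_t$ and posts a rate $r_t$. A market $\theta=(a^b,b^b,a^l,b^l)$, which may depend on $t$, responds with the orders
$$B_{t+1}=b^b-a^br_t+\varepsilon^b_t,\qquad L_{t+1}=a^lr_tU_t-b^l+\varepsilon^l_t. \tag{1}$$
Conditionally on the past, including $r_t$, the noise pair has the same law as its negative. Each coordinate is conditionally $\nu$-sub-Gaussian, meaning $\mathbb E e^{\lambda\varepsilon}\le e^{\lambda^2\nu^2/2}$ for all $\lambda$. This includes the Gaussian noise of [1].

The full dynamics in [1] also cap the orders, but the convergence proof there treats the data as the linear regression (1). We do the same, except in Section 3.2.

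**Utilization.** Let $U^*\in(0,1)$ be the target. We assume only that $U_{t+1}$ is a fixed function of $(B_{t+1},L_{t+1})$ satisfying
$$(U_{t+1}-U^*)(B_{t+1}-U^*L_{t+1})\ge0. \tag{2}$$
For positive supply, this holds for $B_{t+1}/L_{t+1}$ and for that ratio clipped to $[0,1]$. If noise makes the supply nonpositive, any convention respecting (2) is allowed.

**Admissible markets.** The rate whose equilibrium utilization is $U^*$ is
$$r^*(\theta)=\frac{b^b+b^lU^*}{a^b+a^l(U^*)^2}.$$
The controller knows $\nu>0$ and the polyhedron
$$\Theta=\big\{\theta:\ a^b,\ a^l(U^*)^2\in[\mu,\kappa\mu],\quad r^*(\theta)\in[r_{\min},r_{\max}]\big\},$$
where $\mu>0$, $\kappa\ge1$ and $0<r_{\min}<r_{\max}$. Put $\sigma=\nu/\mu$ and $D=r_{\max}-r_{\min}$.

### 2.2 Protocol objectives

As in [1], the *rate deviation* for a deterministic sequence of markets is $\mathcal R_t=\mathbb E|r_t-r^*(\theta_t)|$.

The *recovery profile* $\overline{\mathcal R}(n)$ is the supremum of $\mathcal R_t$ over all $t\ge n$ and all sequences in $\Theta$ with $\theta_{t-n}=\dots=\theta_t$. It is nonincreasing in $n$, and we call its limit $\beta$ the *floor*. Our bounds use the function
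$$\Phi_M(n)=\sqrt{\frac{\log(e+M/n)}{n}}+\frac1{\sqrt M}.$$

### 2.3 Baseline

The main theorem of [1] gives a rate deviation of $O(\rho^n+\psi_n)$, where
$$\limsup_n\psi_n=\frac{\nu^2(1-\rho^N)^2}{\rho^{2N}\log(1/\rho)}$$
and $N$ is an excitation length. For fixed $N$ and $\rho\to1$, this has order $\nu^2(1-\rho)$.

In the proof in [1], this expression bounds a mean *squared* error. We therefore read the guarantee for absolute deviation as
$$O\big(\rho^n+\nu\sqrt{1-\rho}\big), \tag{3}$$
treating its excitation constants as fixed. The square root is necessary: by Theorem 2, no family of controllers achieves $O(\rho^n+1-\rho)$ uniformly in $\rho$ and $n$.

## 3 Protocol design

### 3.1 Interest rate controller

**A common scale for the two curves.** Define
$$z_s=r_sU_s/U^*,\qquad F_\theta(r)=b^b-a^br,\qquad G_\theta(z)=a^l(U^*)^2z-b^lU^*.$$
Then $B_{s+1}$ is a noisy value of $F_\theta(r_s)$, and $U^*L_{s+1}$ is a noisy value of $G_\theta(z_s)$. The two lines cross at $r^*(\theta)$.

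**Testing a candidate market.** The memory $M\ge2$ is a power of two. The *scales* are $m=2,4,\dots,M$, and a *window* of scale $m$ is a set $\{km,\dots,(k+1)m-1\}$ with $k\ge0$. Write $\bar r_V$ and $\bar z_V$ for averages over a window $V$.

The misfit $\ell_W(\theta)$ on a window $W$ is the largest of the six numbers
$$\Big|\frac1m\sum_{s\in W}w_s\big(B_{s+1}-F_\theta(r_s)\big)\Big|,\qquad \Big|\frac1m\sum_{s\in W}w'_s\big(U^*L_{s+1}-G_\theta(z_s)\big)\Big|. \tag{4}$$
The weights are $w_s\equiv1$ or $w_s=\operatorname{sgn}(r_s-\bar r_V)$, and $w'_s\equiv1$ or $w'_s=\operatorname{sgn}(z_s-\bar z_V)$. Here $V$ is either of the two windows of scale $m$ immediately before $W$.

Let $\ell_{t,m}$ be the maximum of $\ell_W$ over the last three windows of scale $m$ completed before slot $t$. Tests involving nonexistent windows are omitted, and an empty maximum is zero.

**Setting the rate.** Each scale gives a nonempty closed interval of plausible rates:
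$$I_{t,m}=\Big\{r^*(\theta):\theta\in\Theta,\ \ell_{t,m}(\theta)\le\max\big(\tau_m,\min_\Theta\ell_{t,m}\big)\Big\},\qquad \tau_m=4\nu\sqrt{\frac{\log(eM/m)}m}. \tag{5}$$
Algorithm 1 takes a proposed rate and projects it successively onto $I_{t,M},I_{t,M/2},\dots,I_{t,2}$. The proposal may be any function of the past, such as the previous rate or the output of RLS.

**Theoretical guarantees on the rate deviation.**

**Theorem 1.** *Assume the model of Section 2.1. Let $12\le n\le t$, and suppose that the market equals $\theta\in\Theta$ in slots $t-n,\dots,t$. Whatever the earlier markets and the proposals, Algorithm 1 satisfies*
$$\mathcal R_t\le\min\big\{D,\ C\kappa^4\sigma\,\Phi_M(n)\big\},$$
*where $C$ is an absolute constant. If instead each slot $s$ uses as its memory the least power of two $M_s\ge\max(s,2)$, then*
$$\mathcal R_t\le C\kappa^4\sigma\sqrt{\log(et/n)/n}.$$

The bound $C\kappa^4\sigma\Phi_M(n)$ does not involve the size of the jump. The growing-memory version has no memory parameter to tune, and its error tends to zero after the last change.

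The proof shows that a wrong rate produces the data needed to correct it. When the effective rate is too high, excess supply tends to push the next utilization below target, which moves the supply regressor. Once the supply curve is known near the crossing point, any remaining error moves the posted rate and reveals the demand slope. The two curves can also be learned in the opposite order. In both cases three windows suffice.

**Theorem 2.** *Let all noise terms be independent $\mathcal N(0,\nu^2)$, and consider any controller, possibly randomized.*

*(a) Fix $1\le n\le t$ and $b>0$. Suppose $\mathcal R_t\le b$ in every unchanging market of $\Theta$. Then the supremum of $\mathcal R_t$ over sequences in $\Theta$ that are constant from slot $t-n$ on is at least*
$$\frac1{200}\min\bigg\{D,\ \sigma\sqrt{\frac{\log(e+\sigma^2/(nb^2))}n}\bigg\}.$$

*(b) The floor $\beta$ is positive. If it is finite, then for every $n\ge1$,*
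$$\overline{\mathcal R}(n)\ge\tfrac1{400}\min\big\{D,\ \sigma\,\Phi_{\sigma^2/\beta^2}(n)\big\}.$$

Given any controller with floor $\beta$, round $\max(2,\sigma^2/\beta^2)$ up to a power of two and use it as $M$. The profile of Algorithm 1 is then at most $O(\kappa^4)$ times that controller's profile, simultaneously for all $n\ge12$. Part (a) also shows that the logarithm in the growing-memory bound is necessary for any controller with stationary error $O(\sigma/\sqrt t)$.

### 3.2 Utilization in capped pools

Let $L^*=a^lr^*U^*-b^l>0$ be the equilibrium supply. At the constant rate $r^*$, the noiseless utilization map
$$U\mapsto\frac{b^b-a^br^*}{a^lr^*U-b^l}$$
has derivative $-(1+b^l/L^*)$ at $U^*$. When $b^l>0$, as in [1], this fixed point is unstable. An accurate rate alone therefore does not stabilize utilization.

**Capped dynamics.** In the full dynamics of [1], $B_{t+1}$ is the minimum of the demand order and $L_t$. Likewise, $L_{t+1}$ is the maximum of the supply order and $B_t$, and $U_{t+1}=B_{t+1}/L_{t+1}$. Orders follow (1) when $r_t$ and $r_tU_t$ lie in $[r_{\min},r_{\max}]$.

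Fix $L_{\min}>0$. Call slot $t$ *regular* if both rates lie in that range, neither cap alters an order, $B_{t+1}\ge0$, and $L_{t+1}\ge L_{\min}$. The *disturbance* relative to $\theta$ is at most $\omega$ if, whenever both rates are in range, both orders are within $\omega$ of the noiseless responses of $\theta$. This covers bounded noise, small parameter changes and manipulation.

**A stabilizing rate.** Algorithm 2 fits $\hat\theta\in\Theta$ to the last five slots and posts
$$r_t=\frac{\hat b^b+\hat b^lU^*}{\hat a^b+\hat a^lU^*U_t}. \tag{6}$$
Under the fitted market, this rate brings the next utilization to $U^*$.

**Theorem 3.** *Consider the capped dynamics and $\theta\in\Theta$. There are $C,c>0$, depending only on $\mu,\kappa,U^*,r_{\max},L_{\min}$, for which the following hold.*

*(a) Run Algorithm 2. If slots $t-11,\dots,t-1$ are regular with disturbance at most $\omega$, where $\omega>0$, then*
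$$|r_t-r^*|+|U_t-U^*|\le C\omega.$$
*Suppose also that the disturbance remains at most $\omega$ and*
$$\omega\le c\min\{r^*U^*-r_{\min},\ r_{\max}-r^*,\ L^*-L_{\min}\}.$$
*Then every slot from $t$ on is regular and satisfies the same bound.*

*(b) Let the market be fixed, with $b^l>0$ and i.i.d. symmetric noise pairs. Consider any controller under which, almost surely from some fixed slot on, all slots are regular, $U_t\le1$ and $L_t\le L^*+b^l/2$. Then*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathcal R_t\ge\frac{b^l}{2L^*+b^l}\cdot\frac{\mathbb E|\varepsilon^b-U^*\varepsilon^l|}{a^b+a^lU^*}.$$

For independent noise terms $\pm\omega$ with $\omega$ small, the two parts agree in order. Part (b) applies even to a controller that knows $\theta$. Thus, when $b^l>0$, a floor far below the noise level is incompatible with keeping the pool in this neighborhood of equilibrium. This holds for Algorithm 1 and RLS alike, and it is why Theorem 1 must allow utilization to oscillate.

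## 4 Adversarial analysis

A controller that reacts quickly might amplify false orders. For Algorithm 1 the amplification is bounded independently of its memory.

**Theorem 4.** *In the setting of Theorem 1, let an adversary add at most $H$ in absolute value to each order in slots $t-n,\dots,t-1$. It may use the entire past and the current noise. Suppose (2) holds for the distorted orders. Then*
$$\mathbb E|r_t-r^*(\theta)|\le C\kappa^4\big(\sigma\Phi_M(n)+H/\mu\big),$$
*where $C$ is absolute, and $M=M_t$ for the growing-memory version.*

**Manipulation.** The added error is linear in the capital that the adversary moves. A bound of this type, with explicit constants, is proved in [1] for an idealized auction with inelastic truthful lenders. Theorem 4 concerns the running controller and arbitrary dynamic strategies.

Linear dependence is necessary. Take both slopes equal to $\mu$, $r^*=r_{\min}$ and $H\le2\mu D$. Adding $H$ to every demand order exactly imitates a market whose optimal rate is higher by $H/(2\mu)$. Every controller errs by at least $H/(4\mu)$ in one of the two situations.

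**Drift.** Suppose both curves move by at most $\delta$ per slot, uniformly over the arguments that can occur. Taking $\theta=\theta_t\in\Theta$ and $H=n\delta$ gives
$$\mathcal R_t\le C\kappa^4\min_{12\le n\le t}\big(\sigma\Phi_M(n)+n\delta/\mu\big).$$
The controller does not need to know $\delta$.

## 5 Evaluation

Our comparison is analytical and concerns guarantees. Fix $\nu$ and $\Theta$, set $\rho=1-1/M$, and let $M$ grow. Both (3) and Theorem 1 then give a floor of order $M^{-1/2}$. The last column applies to every controller with a floor of that order under independent Gaussian noise.

| Order of magnitude | Baseline (3) | Theorem 1 | Lower bound |
|---|---|---|---|
| Slots to reach a fixed small error | $M$ | $\log M$ | $\log M$ |
| Error after $\sqrt M$ slots | $1$ | $M^{-1/4}\sqrt{\log M}$ | $M^{-1/4}\sqrt{\log M}$ |
| Slots to reach the order of the floor | $M\log M$ | $M$ | $M$ |

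## 6 Conclusion

**Adaptivity and precision.** In the linear model with Gaussian noise and fixed known slope bounds, the optimal recovery profile has order $\min\{D,\sigma\Phi_M(n)\}$ for $n\ge12$. It is attained without exploration.

**Limitations and future work.** Theorems 1 and 4 need linear orders observed before any cap is applied. Our guarantee for capped pools is local and does not show recovery from a shock that activates the caps. We have not optimized the absolute constants or the factor $\kappa^4$.

If slope bounds are unavailable, one can take $\mu=1/K$ and $\kappa=K^2$, with $K$ growing arbitrarily slowly with $M$. This eventually covers every fixed market with positive slopes and an optimal rate in range, at the cost of a factor $K^9$. We leave open whether that loss can be removed.

## References

1. M. Bastankhah, V. Nadkarni, X. Wang, P. Viswanath. AgileRate: Bringing adaptivity and robustness to DeFi lending markets. arXiv:2410.13105.
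2. M. Bastankhah et al. Thinking fast and slow: Data-driven adaptive DeFi borrow-lending protocol. arXiv:2407.10890.
3. T. Chitra. A curationary tale: Logarithmic regret in DeFi lending via dynamic pricing. arXiv:2503.18237.
4. T. L. Lai, H. Robbins. Iterated least squares in multiperiod control. *Adv. Appl. Math.*, 1982.
5. A. Ch. Madhusudanarao, R. Singh. Logarithmic regret via passive change detection in piecewise-stationary self-tuning regulation. arXiv:2610.10250.
6. O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
7. A. Goldenshluger, A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 1997.
8. L. Brown, M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 1996.
9. A. Wald. The fitting of straight lines if both variables are subject to error. *Ann. Math. Statist.*, 1940.
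10. G. Lorden. Procedures for reacting to a change in distribution. *Ann. Math. Statist.*, 1971.
11. T. Gafni, G. Iyengar, A. Zeevi. The cost of learning under multiple change points. arXiv:2602.11406.
12. S. Khodadadian. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699.
13. D. Ho, H. Le, J. Doyle, Y. Yue. Online robust control of nonlinear systems with large uncertainty. AISTATS, 2021.
14. D. Miller. Classical pole placement adaptive control revisited: Exponential stabilization. arXiv:1705.01494.

## Appendix A: Details of the algorithms

**Algorithm 1 (rate tracking).** In slot $t$:

1. Use $B_t$ and $L_t$ to update the sums in (4).
2. Compute the intervals (5).
3. Start from the proposal. For $m=M,M/2,\dots,2$, replace it by the nearest point of $I_{t,m}$.
4. Post the result.

Each test is the absolute value of an affine function of $\theta$, so each scale stores a bounded number of sums. An interval requires one linear program and two linear-fractional programs, all of fixed size. For fixed $M$, it changes only once every $m$ slots. Storage and amortized work per slot are thus $O(\log M)$.

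**Algorithm 2 (utilization control).** If the last five slots were regular, choose $\hat\theta\in\Theta$ minimizing
$$\max_{t-5\le s<t}\max\big\{|B_{s+1}-F_{\hat\theta}(r_s)|,\ |U^*L_{s+1}-G_{\hat\theta}(z_s)|\big\},$$
and post (6). Otherwise use any fallback rate.

## Appendix B: Related work

**Adaptive lending protocols.** The model and the rate-deviation metric come from [1], the closest earlier work. The controller in [2] uses a different model of user behavior. Chitra [3] bounds revenue regret in a model without feedback from rates to demand.

**Tracking and adaptive control.** Lai and Robbins [4] study how least squares control of a stationary linear response can fail, and how to repair it. Madhusudanarao and Singh [5] obtain logarithmic regret and detection delay for piecewise-stationary self-tuning regulation. They use exploration phases, a known detection gap and a minimum time between changes. The bounds in [11] and [12] concern cumulative error, for a directly observed mean and for fixed points of affine contractions, respectively. Theorem 1 bounds the error in each slot, for changes of any size, with regressors driven by a possibly unstable state.

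**Borrowed techniques.** Comparing confidence intervals across scales comes from [6, 7], and logarithmic detection delay is classical [10]. Our sign-weighted tests are a form of Wald's grouping method [9]. The proof of Theorem 2 follows the constrained-risk argument of Brown and Low [8]. Acting on a model consistent with the data is studied in [13], and bounded noise gain without excitation is known for linear plants [14]. The main new step is Lemma 5, which turns consistency on three windows into accuracy of the next posted rate.

## Appendix C: Proofs

In C.1, C.2 and C.4(a), we divide all quantities of the asset by $\mu$, so that $\mu=1$ and $\sigma=\nu$. The symbol $\lesssim$ hides absolute constants unless stated otherwise.

For the reference market $\theta$, put $\alpha=a^b$, $\gamma=a^l(U^*)^2$ and $r^*=r^*(\theta)$. Define
$$x_s=r_s-r^*,\qquad y_s=z_s-r^*,\qquad d_s=y_s-x_s=\frac{r_s(U_s-U^*)}{U^*},$$
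$$v_s=G_\theta(z_s)-F_\theta(r_s)=\alpha x_s+\gamma y_s.$$
For a model $\hat\theta_s\in\Theta$, hats denote its slopes and tildes denote its errors. Thus $\tilde F_s=F_{\hat\theta_s}-F_\theta$ has slope $-\tilde\alpha_s$, and $\tilde G_s=G_{\hat\theta_s}-G_\theta$ has slope $\tilde\gamma_s$. We always have $|\tilde\alpha_s|,|\tilde\gamma_s|\le\kappa$.

### C.1 Three windows determine the rate

Let $W_0,\dots,W_3$ be consecutive windows of scale $m$, and let $\eta\ge0$. A slot $s\in W_k$, with $k\ge1$, is *accurate* if $r_s=r^*(\hat\theta_s)$ for some $\hat\theta_s\in\Theta$ satisfying
$$\ell_{W_i}(\hat\theta_s)+\ell_{W_i}(\theta)\le\eta\qquad(0\le i<k).$$
Split each of $W_1,W_2$ into $m/2$ disjoint pairs $(s,s+1)$. A pair is *good* if both slots are accurate and
$$v_sd_{s+1}\le0\quad\text{or}\quad|v_s|\le\eta. \tag{7}$$

**Lemma 5.** *If $W_1$ and $W_2$ each contain at least $m/16$ good pairs, then every accurate $t\in W_3$ satisfies $|x_t|\lesssim\kappa^4\eta$.*

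*Proof.* Let $\bar r,\bar z,\bar x,\bar y$ be averages over $W_0$. Put $p_s=|x_s-\bar x|$ and $q_s=|y_s-\bar y|$, and let $P_k,Q_k$ be their averages over $W_k$.

**Step 1: what the tests imply.** Let $s\in W_k$ be accurate. Subtracting the residuals of $\hat\theta_s$ from those of $\theta$ shows that every tested weighted average of $\tilde F_s$ or $\tilde G_s$ on $W_i$, $i<k$, is at most $\eta$ in absolute value. The constant weights on $W_0$ give
$$|\tilde F_s(\bar r)|\le\eta,\qquad|\tilde G_s(\bar z)|\le\eta. \tag{8}$$
For $1\le i<k$, the weights $w_j=\operatorname{sgn}(r_j-\bar r)$ are tested on $W_i$, and
$$\frac1m\sum_{j\in W_i}w_j\tilde F_s(r_j)=\Big(\frac1m\sum_{j\in W_i}w_j\Big)\tilde F_s(\bar r)-\tilde\alpha_sP_i.$$
The analogous identity holds for supply. Hence
$$|\tilde\alpha_s|P_i\le2\eta,\qquad|\tilde\gamma_s|Q_i\le2\eta\qquad(1\le i<k). \tag{9}$$

**Step 2: the posted rate.** The fitted lines cross at $r_s$ and the true lines cross at $r^*$. By (8),
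$$(\hat\alpha_s+\hat\gamma_s)x_s=\tilde F_s(r^*)-\tilde G_s(r^*)=\tilde\alpha_s\bar x+\tilde\gamma_s\bar y+h_s,\qquad|h_s|\le2\eta. \tag{10}$$
Equivalently,
$$(\hat\alpha_s+\hat\gamma_s)(x_s-\bar x)=-(\alpha+\hat\gamma_s)\bar x+\tilde\gamma_s\bar y+h_s.$$
Both sums of slopes lie in $[2,2\kappa]$, so
$$|\bar x|\le\kappa p_s+|\tilde\gamma_s\bar y|+\eta,\qquad p_s\le\kappa|\bar x|+\kappa|\bar y|+\eta. \tag{11}$$

**Step 3: utilization moves the supply regressor.** For an accurate slot $j$, put $\pi_j=\tilde F_j(r_j)-\tilde G_j(z_j)$. Then
$$v_j=\hat\gamma_jd_j+\pi_j,\qquad(\alpha+\gamma)y_j=v_j+\alpha d_j,\qquad|\pi_j|\le2\eta+|\tilde\alpha_j|p_j+\kappa q_j.$$
The first identity holds because the fitted lines cross at $r_j$, and the inequality follows from (8).

Suppose $\bar y\ge0$. By (7), a good pair has $d_{s+1}\le0$ or $v_s\le\eta$.

- If $d_{s+1}\le0$, take $j=s+1$. Then $(\alpha+\gamma)y_j=(\alpha+\hat\gamma_j)d_j+\pi_j\le|\pi_j|$.
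- If $v_s\le\eta$, take $j=s$. Then $d_j\le\eta+|\pi_j|$, so $(\alpha+\gamma)y_j\le(1+\alpha)(\eta+|\pi_j|)$.

In both cases $y_j\le\eta+|\pi_j|$. Since $\bar y\le y_j+q_j$, we obtain
$$|\bar y|\le2\kappa q_j+|\tilde\alpha_j|p_j+3\eta. \tag{12}$$
For $\bar y<0$, the same argument applies with signs reversed.

For $k=1,2$, at least $m/16$ accurate slots of $W_k$ therefore satisfy (12). Fewer than $m/32$ slots of $W_k$ have $p_j>32P_k$, and fewer than $m/32$ have $q_j>32Q_k$. We can thus choose an accurate $j_k\in W_k$ satisfying (12), $p_{j_k}\le32P_k$ and $q_{j_k}\le32Q_k$. In particular,
$$|\bar y|\lesssim\kappa(P_1+Q_1)+\eta. \tag{13}$$

**Step 4: learning one curve reveals the other.**

*Case $P_1\le Q_1$.* By (9) and (13), $|\tilde\gamma_s\bar y|\lesssim\kappa\eta$ for $s=j_2$ and $s=t$. Applying (11) at $j_2$ gives $|\bar x|\lesssim\kappa P_2+\kappa\eta$. By (9), $|\tilde\alpha_t\bar x|\lesssim\kappa^2\eta$.

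*Case $P_1>Q_1$.* Use (13), then the first part of (11) at $j_1$, then its second part at $j_2$:
$$|\bar y|\lesssim\kappa P_1+\eta,\qquad|\bar x|\lesssim\kappa^2P_1+\kappa\eta,\qquad p_{j_2}\lesssim\kappa^3P_1+\kappa^2\eta.$$
By (9), $|\tilde\alpha_t\bar x|\lesssim\kappa^2\eta$ and $|\tilde\alpha_{j_2}|p_{j_2}\lesssim\kappa^3\eta$. Now (12) at $j_2$ gives $|\bar y|\lesssim\kappa Q_2+\kappa^3\eta$. A last use of (9) gives $|\tilde\gamma_t\bar y|\lesssim\kappa^4\eta$.

In both cases, (10) at $t$ proves the lemma. ∎

### C.2 Proof of Theorems 1 and 4

We prove Theorem 4. Theorem 1 follows by taking $H=0$, using $r_t\in[r_{\min},r_{\max}]$, and noting that $t\le M_t\le2t$.

**Setup.** Consider a scale $m\le M$ with $6m\le n$. Let $W_3$ be its window containing $t$, and let $W_0,W_1,W_2$ be the preceding windows. Call the slots of $W_1\cup W_2\cup\{t\}$ *relevant*. Every residual tested by a relevant slot at a scale at most $m$ comes from the last $6m$ slots. At $\theta$, it is therefore a noise term plus a distortion of size at most $H$.

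With growing memory, a relevant slot has $s>t/2$, so $M_s\in\{M/2,M\}$ and $m\le M_s$. With fixed memory, set $M_s=M$. In both versions, the threshold $\tau_{s,k}$ used in slot $s$ at a scale $k\le m$ lies in $[\tau_k/2,\tau_k]$. Also, $\tau_k$ decreases with $k$, and $\tau_k\le2\tau_{2k}$ whenever $2k\le M$.

Put $\xi_s=\varepsilon^b_s-U^*\varepsilon^l_s$. The imbalance $B_{s+1}-U^*L_{s+1}$ is within $2H$ of $\xi_s-v_s$. Since $r_{s+1}>0$, condition (2) gives
$$v_sd_{s+1}\le0\quad\text{or}\quad|v_s|\le\operatorname{sgn}(v_s)\xi_s+2H. \tag{14}$$

**The smallest scale.** Let $Z$ be the largest absolute noise term in the last twelve slots. For $m=2$, every relevant slot has $\ell_{s,2}(\theta)\le Z+H$. The last projection ensures $r_s\in I_{s,2}$. Hence $r_s$ is the optimal rate of a model with misfit at most $\max(\tau_2,Z+H)$.

Set $\eta_2=\tau_2+2Z+2H$. With $\eta=\eta_2$, all relevant slots are accurate, and both pairs are good by (14). Lemma 5 gives $|x_t|\lesssim\kappa^4\eta_2$ on every sample path.

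We have $\|Z\|_2\lesssim\nu\lesssim\tau_2$. If $H>\tau_2/4$, the theorem follows at once. Assume from now on that $H\le\tau_2/4$, so that $\|\eta_2\|_2\lesssim\tau_2$.

**Larger scales.** Call a scale $m\le M$ *admissible* if $6m\le n$ and $4H\le\tau_m$. All scales below an admissible one are admissible. Fix an admissible $m\ge4$, and call a relevant slot *clean* if $\ell_{s,k}(\theta)\le\tau_{s,k}$ for all scales $k\le m$.

At a clean slot, $r^*$ lies in all the intervals $I_{s,k}$ with $k\le m$. After the projection onto $I_{s,m}$, each further projection produces a point between the current point and $r^*$. Thus $r_s\in I_{s,m}$, and the slot is accurate for every $\eta\ge2\tau_m$.

Each weight in (4) lies in $[-1,1]$ and is determined before the noise it multiplies. Since $H\le\tau_{s,k}/2$, the sub-Gaussian tail bound shows that a given test at scale $k$ rejects $\theta$ with probability at most
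$$2\exp\Big(-\frac{k\tau_{s,k}^2}{8\nu^2}\Big)=2\Big(\frac{k}{eM_s}\Big)^2.$$
There are at most eighteen tests per scale. Summing over $k\le m$, a relevant slot fails to be clean with probability $\lesssim(m/M)^2$.

Let $A_m$ be the event that $t$ is clean and at most $m/16$ slots of $W_1\cup W_2$ are not clean. Markov's inequality gives
$$\mathbb P(A_m^c)\lesssim(m/M)^2. \tag{15}$$

**Enough good pairs.** By conditional symmetry, each pair has $\operatorname{sgn}(v_s)\xi_s\le0$ with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, $W_1$ and $W_2$ each contain at least $m/8$ such pairs, except on an event of probability at most $2e^{-m/16}$.

Let $X_m=\max_{s\in W_1\cup W_2}|\xi_s|$ on that exceptional event, and let $X_m=0$ otherwise. In either case, each window contains at least $m/8$ pairs with $\operatorname{sgn}(v_s)\xi_s\le X_m$. Since $\mathbb E\xi_s^4\lesssim\nu^4$, the Cauchy–Schwarz inequality gives
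$$\mathbb EX_m^2\lesssim\nu^2\sqrt m\,e^{-m/32}\lesssim\nu^2/m\le\tau_m^2.$$
Set $\eta_m=2\tau_m+X_m$, so that $\|\eta_m\|_2\lesssim\tau_m$. By (14), on $A_m$ each window has at least $m/8-m/16$ good pairs for $\eta=\eta_m$. Lemma 5 gives $|x_t|\lesssim\kappa^4\eta_m$ on $A_m$.

**Combining the scales.** Let $m^*$ be the largest admissible scale, and let $A_2$ be the sure event. Considering the largest admissible $m$ for which $A_m$ occurs, we get
$$|x_t|\lesssim\kappa^4\Big(\eta_{m^*}+\sum_{m<m^*}\eta_m\mathbf 1[A_{2m}^c]\Big),$$
where the sum runs over scales. By Cauchy–Schwarz and (15), the expectation of the sum is at most a constant times
$$\sum_{m\le M}\tau_m\frac mM\le\frac{4\nu}{\sqrt M}\sum_{i\ge0}\sqrt{2^{-i}(1+i\log2)}\lesssim\frac\nu{\sqrt M}.$$
Finally, $2m^*$ is not admissible, for one of three reasons.

- If $m^*=M$, then $\tau_{m^*}=4\nu/\sqrt M$.
- If $12m^*>n$, then $\tau_{m^*}\lesssim\nu\sqrt{\log(e+M/n)/n}$.
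- Otherwise $\tau_{2m^*}<4H$, so $\tau_{m^*}<8H$.

Hence $\mathbb E|x_t|\lesssim\kappa^4(\nu\Phi_M(n)+H)$. ∎

### C.3 Proof of Theorem 2

**(a)** Let $S$ be the supremum in the statement. We may assume $S<D/32$. Fix $\Delta\in(32S,D]$.

Under $\mathbb P_0$, let the market be constant, with $\alpha=\gamma=\mu$ and $r^*=r_{\min}$. Under $\mathbb P_1$, increase $b^b$ by $2\mu\Delta$ from slot $t-n$ on. This raises the optimal rate by $\Delta$ and keeps the market in $\Theta$.

The laws of the history up to $r_t$ differ only in $n$ conditional Gaussian means. Their likelihood ratio $\Lambda$ therefore satisfies
$$\mathbb E_0\Lambda^2=e^u,\qquad u=4n\Delta^2/\sigma^2.$$
Let $E=\{r_t\ge r_{\min}+\Delta/2\}$. Markov's inequality gives $\mathbb P_1(E^c)\le2S/\Delta<1/2$ and $\mathbb P_0(E)\le2\min(S,b)/\Delta$. By Cauchy–Schwarz,
$$\tfrac14\le\mathbb P_1(E)^2\le e^u\,\mathbb P_0(E),\qquad\text{so}\qquad\Delta\le8\min(S,b)e^u.$$
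Since $\Delta>32S$, we have $e^u>4$. Thus $u>1$ and $\Delta>\sigma/(2\sqrt n)$. Combining this with $\Delta\le8be^u$ gives $\sigma^2/(nb^2)\le256e^{2u}$. Therefore
$$\log\Big(e+\frac{\sigma^2}{nb^2}\Big)\le2u+\log257\le8u=\frac{32n\Delta^2}{\sigma^2}.$$
Let $\Delta$ decrease to $32S$, and use $32\sqrt{32}<200$.

**(b)** We may assume that $\beta$ is finite. For any $b>\beta$, an unchanging market has $\mathcal R_t\le\overline{\mathcal R}(t)\le b$ for all large $t$. Part (a) then bounds $\overline{\mathcal R}(n)$ from below for every $n$. Let $b$ decrease to $\beta$.

If $\beta=0$, we obtain $\overline{\mathcal R}(n)\ge D/200$ for all $n$, a contradiction. So $\beta>0$, and averaging the resulting bound with $\overline{\mathcal R}(n)\ge\beta$ proves the claim. ∎

### C.4 Proof of Theorem 3

**(a)** Here $\lesssim$ may depend on the parameters listed in the theorem. Put $\eta=2\omega$.

We first show that $|v_T|\lesssim\eta$ whenever slots $T-9,\dots,T-1$ are regular with disturbance at most $\omega$. Relabel $T-5,\dots,T$ as $0,\dots,5$. Each model fitted in slots $1,\dots,5$ has residuals at most $\omega$, because $\theta$ does. Hence
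$$|\tilde F_s(r_j)|,\ |\tilde G_s(z_j)|\le\eta\qquad(0\le j<s\le5).$$
Define
$$N_s=\eta+|x_s|+|y_s|,\qquad P_s=\eta+\max_{0\le j\le s}|x_j-x_0|,\qquad Q_s=\eta+\max_{0\le j\le s}|y_j-y_0|.$$
Regularity gives $|U_{s+1}-U^*|\le(|v_s|+\eta)/L_{\min}$, and (6) gives $0<r_{s+1}\le(1+\kappa)r_{\max}$. So $|d_{s+1}|\lesssim|v_s|+\eta$. Solving for $(x,y)$ in terms of $(v,d)$ yields
$$N_{s+1}\lesssim|v_s|+|v_{s+1}|+\eta\qquad(0\le s\le4). \tag{16}$$

Rule (6) says that $F_{\hat\theta_s}(r_s)=G_{\hat\theta_s}(z_s)$. It follows that
$$|\hat\alpha_{s+1}x_{s+1}+\hat\gamma_{s+1}y_{s+1}|=|\tilde F_{s+1}(r^*)-\tilde G_{s+1}(r^*)|\le2\eta+\kappa(|x_s|+|y_s|).$$
Together with $|d_{s+1}|\lesssim N_s$, this gives
$$N_{s+1}\lesssim N_s\qquad(0\le s\le4). \tag{17}$$

The same rule gives $v_s=\tilde F_s(r_s)-\tilde G_s(z_s)$. The fit at the earlier slots implies that $|\tilde\alpha_s|P_{s-1}$ and $|\tilde\gamma_s|Q_{s-1}$ are at most $(\kappa+2)\eta$. Extrapolating from slot $0$,
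$$|v_s|\lesssim\eta\Big(\frac{P_s}{P_{s-1}}+\frac{Q_s}{Q_{s-1}}\Big)\le P_s+Q_s\qquad(1\le s\le5). \tag{18}$$

Inequalities (16)–(18) are symmetric in the two coordinates, so assume $P_2\ge Q_2$. By (16) and (18), $N_2\lesssim P_2$. By (17), $N_s\lesssim P_2$ for $2\le s\le5$. Since $|x_s-x_0|\le N_s+N_2+P_2$, we get $P_5\lesssim P_2$.

For $s=3,4,5$, inequality (18) now gives $|v_s|\lesssim\eta Q_s/Q_{s-1}\le Q_s$. By (16) and (17), $N_5\lesssim N_4\lesssim Q_4$. Hence $Q_5\le Q_4+N_4+N_5\lesssim Q_4$, and so $|v_5|\lesssim\eta$.

Return to the original labels and apply this with $T=t-2,t-1,t$. Inequality (16) shows that $x_{t-1},y_{t-1},x_t,y_t$ are all $O(\omega)$. Also $|U_t-U^*|\le(|v_{t-1}|+\eta)/L_{\min}\lesssim\omega$. This proves the first assertion.

For the second, note the following consequences.

- The rates $r_t$ and $r_tU_t$ are within $O(\omega)$ of $r^*$ and $r^*U^*$. They are therefore in range when $c$ is small.
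- Both $B_t$ and the new demand order are within $O(\omega)$ of $U^*L^*$.
- Both $L_t$ and the new supply order are within $O(\omega)$ of $L^*$.

Since $0<U^*<1$, for small $c$ neither cap binds, demand is positive, and supply is at least $L_{\min}$. Slot $t$ is regular, and induction completes the proof.

**(b)** Put $u_t=U_t-U^*$, $\bar L=L^*+b^l/2$ and $A=a^b+a^lU^*$. With $\xi_t=\varepsilon_t^b-U^*\varepsilon_t^l$, a regular slot satisfies
$$L_{t+1}u_{t+1}=\xi_t-v_t,\qquad v_t=(a^b+a^lU^*U_t)x_t+(L^*+b^l)u_t.$$
The noise $\xi_t$ is symmetric and independent of $v_t$, so $\mathbb E|\xi_t-v_t|\ge\max(\mathbb E|\xi_t|,\mathbb E|v_t|)$. For all large $t$, we therefore have
$$\bar L\,\mathbb E|u_{t+1}|\ge\mathbb E|\xi_0|,\qquad\bar L\,\mathbb E|u_{t+1}|\ge(L^*+b^l)\,\mathbb E|u_t|-A\mathcal R_t.$$
Sum the second inequality, using $|u_t|\le1$, and then apply the first:
$$A\sum_{t<T}\mathcal R_t\ge\frac{b^l}2\cdot\frac{T\,\mathbb E|\xi_0|}{\bar L}-O(1).$$
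Dividing by $AT$ proves the claim. ∎
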